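# Sharp Spectral Error Bounds for Fast Randomized Singular Value Thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract**—Singular Value Thresholding (SVT) is the proximal step of Nuclear Norm Minimization (NNM). The fast randomized SVT (FRSVT) of Oh *et al.* thresholds a projection of the matrix onto a random subspace refined by $\eta$ power iterations. Its known spectral error bound does not tend to zero even when the threshold removes the whole tail of the spectrum, and the proof uses a contraction property that fails in the spectral norm. We first prove that, for every orthogonal projection, the SVT error is at most the projection residual. We then derive a bound that exploits the threshold and needs no singular value gap. For target rank $k$ and threshold $\tau$, it tends to $(\sigma_{k+1}-\tau)_+$ at rate $O(1/\eta)$, and geometrically if $\sigma_{k+1}<\tau$. A matching lower bound determines the gap-free worst-case error of FRSVT up to an absolute constant, and asymptotically with the exact leading constant. With a block Krylov subspace, the same analysis gives the rate $O(1/\eta^2)$.

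## 1 INTRODUCTION

Low-rank models in vision and learning are commonly fitted by penalizing the nuclear norm $\|\cdot\|_*$. First-order solvers for such models spend most of their time on one subproblem.

**Problem (Nuclear norm proximal step).** *Given $A\in\mathbb R^{m\times n}$ and $\tau\ge0$, minimize $\tau\|X\|_*+\frac12\|X-A\|_F^2$ over $X$.*

**Definition 1 (Singular value thresholding [4]).** *Let $A=\sum_{j=1}^h\sigma_ju_jv_j^\top$ be an SVD, with $h=\min(m,n)$ and $\sigma_1\ge\dots\ge\sigma_h$. The minimizer is*
$$\mathbb S_\tau(A)=\sum_j(\sigma_j-\tau)_+\,u_jv_j^\top .$$

To avoid a full SVD, Oh *et al.* [13] compute $\mathbb S_\tau(PA)$, where $P$ projects onto the range of $(AA^\top)^\eta A\Omega$ for a Gaussian matrix $\Omega$ with $k+p$ columns. We write
$$\Delta_\tau=\mathbb S_\tau(A)-\mathbb S_\tau(PA)$$
for the error. In the notation of Table 1, their main result [13, Theorem 4] states that
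$$\mathbb E\|\Delta_\tau\|\le C\beta-\min(\sigma_{k+1},\tau)\tag{1}$$
for an unspecified $1<C\le2$. Here $\beta\ge\sigma_{k+1}$ is the bound of Halko *et al.* [7] on $\mathbb E\|A-PA\|$.

| Symbol | Meaning |
|---|---|
| $\lVert\cdot\rVert$ | Spectral norm of a matrix, Euclidean norm of a vector |
| $X_+$ | Positive part of a symmetric matrix or a scalar |
| $k,\ p,\ l$ | Target rank, over-sampling, $l=k+p$ (with $k,p\ge2$ and $l\le h$) |
| $\eta,\ d$ | Number of power iterations, $d=2\eta+1$ |
| $\bar\sigma$ | $\max(\sigma_{k+1},\tau)$ |
| $\mathcal N(x)$ | $\sqrt{k/(p-1)}\,\lVert x\rVert_\infty+(e\sqrt l/p)\,\lVert x\rVert$, for $x\in\mathbb R^{h-k}$ |
| $\mathcal T,\ \beta$ | $\mathcal T=\mathcal N\big((\sigma_j^d)_{j>k}\big)$, $\ \beta=(\sigma_{k+1}^d+\mathcal T)^{1/d}$ |
| $\kappa$ | $\mathcal N(1,\dots,1)=\sqrt{k/(p-1)}+e\sqrt{l(h-k)}/p$, so $\kappa\ge e$ |
| $\mu$ | $\min(d,\ln\kappa)$, so $\mu\ge1$ |

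TABLE 1: Notation

Two issues remain with Eq. (1). First, its guaranteed form, $C=2$, never falls below $\sigma_{k+1}$. One normally chooses $k$ so that $\sigma_{k+1}\le\tau$, and then the error should vanish as $\eta$ grows. Second, its proof assumes that $\mathbb S_\tau$ is non-expansive in the spectral norm, which is false (Sec. 3.1).

This paper resolves both issues. Its contributions are the following.

• We prove $\|\Delta_\tau\|\le\|A-PA\|$ for every orthogonal projector $P$. The constant 1 is optimal. Hence $\mathbb E\|\Delta_\tau\|\le\beta$, which implies Eq. (1) with $C=2$.

• We prove a threshold-dependent bound (Theorem 4). For $\eta\ge1$ it implies
$$\mathbb E\|\Delta_\tau\|\le\big(\bar\sigma^d+75\sqrt d\,\mathcal T\big)^{1/d}-\tau .$$
The bound does not involve $\sigma_1,\dots,\sigma_k$, so it needs no gap.

• We show that, for $\eta\ge1$, $h\ge3l$ and $\sigma\ge\tau$, the largest average error over matrices with $\sigma_{k+1}\le\sigma$ is $\sigma\kappa^{1/d}-\tau$ up to an absolute constant factor. The factor tends to 1 as $\kappa,\eta\to\infty$.

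• We show that a block Krylov subspace reduces the excess error from order $\ln\kappa/\eta$ to order $(\ln\kappa/\eta)^2$.

### 1.1 Related Works

The residual $\|A-PA\|$ is well understood. Halko *et al.* [7] bound its mean, Musco and Musco [12] give gap-free guarantees for subspace and block Krylov iteration, and Tropp and Webber [18] give explicit bounds for both. The residual of a rank-$l$ projection is at least $\sigma_{l+1}$, so it cannot explain the convergence of SVT. Saibaba [17] and Wang and Townsend [19] bound the angles to the dominant subspace. These angles need not converge uniformly when $\sigma_k$ approaches $\sigma_{k+1}$.

For SVT itself, Yao and Kwok [20] prove a linear decrease of the proximal objective error under the power method. Such a rate must depend on the spectrum, as Theorem 5 shows for the Gaussian start. Bellavia *et al.* [2] analyze matrix completion with randomized SVT, including power iteration and subspace recycling, through the mean squared Frobenius error of each thresholding step.

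The closest perturbation results concern projection onto the semidefinite cone. Goulart *et al.* [6] obtain gap-free *a posteriori* bounds in the Frobenius norm. They observe that poorly determined directions carry little weight, an idea that also underlies our analysis, and they note that their proof does not extend to the spectral norm. Jones and Anderson [8] bound the spectral error of a randomized projection by the residual bound of [7], at the cost of a factor of order $\sqrt n$ or of logarithmic terms.

For matrix functions, Persson and Kressner [15] and Persson *et al.* [16] transfer low-rank guarantees through operator monotone functions, a class that excludes soft thresholding. Persson *et al.* [14] treat general functions in the Frobenius norm by polynomial approximation. We know of no earlier spectral-norm bound for randomized SVT that converges uniformly without a gap.

**Scope of this work** We study a single SVT call in exact arithmetic. Secs. 3.1 and 3.2 are deterministic and apply however the subspace is obtained. The average bounds assume a Gaussian start. We do not analyze the outer optimization loop.

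## 2 FAST RANDOMIZED SINGULAR VALUE THRESHOLDING (FRSVT)

Algorithm 1 is the method of [13] without range propagation, which is the setting of Eq. (1). Its output equals $\mathbb S_\tau(PA)$ with $P=QQ^\top$.

**Algorithm 1** FRSVT with a Gaussian start

1. Draw a standard Gaussian matrix $\Omega\in\mathbb R^{n\times l}$.
2. Compute an orthonormal basis $Q$ of the range of $(AA^\top)^\eta A\Omega$.
3. Return $Q\,\mathbb S_\tau(Q^\top A)$.

Our upper bounds use randomness only through the following facts.

**Theorem 1 (Average bounds for Gaussian sampling [7, Corollary 10.10 and proof of Theorem 10.6]).**

*(i) The projector of Algorithm 1 satisfies $\mathbb E\|A-PA\|\le\beta$.*

*(ii) Let $\Omega_1\in\mathbb R^{k\times l}$ and $\Omega_2\in\mathbb R^{(h-k)\times l}$ be independent standard Gaussian matrices. Then $\Omega_1\Omega_1^\dagger=I$ almost surely, and $\mathbb E\|\operatorname{diag}(x)\,\Omega_2\Omega_1^\dagger\|\le\mathcal N(x)$ for every fixed $x$.*

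## 3 ANALYSIS

We first relate the SVT error to the projection residual and to the error at a larger threshold. We then prove a deterministic gap-free bound and average it over $\Omega$. In Secs. 3.1 and 3.2, $P$ is an arbitrary orthogonal projector.

### 3.1 Relationship between SVT and the Projection Residual

The proof of Eq. (1) rests on [13, Proposition 3], which would make $\mathbb S_\tau$ Lipschitz in the spectral norm with constant at most 2. However, $\mathbb S_\tau(\tau I+X)=X_+$ for symmetric $X$ with $\|X\|\le\tau$, and the map $X\mapsto X_+=\frac12(X+|X|)$ has no dimension-free Lipschitz constant in that norm [5], [9]. We therefore use the special structure of the pair $A$, $PA$.

The next lemma is classical for $\tau=0$. With an unspecified constant, it follows from the operator Hölder theorem of Aleksandrov and Peller [1]. We need the constant 1.

**Lemma 1.** *Let $\tau,\varepsilon\ge0$ and $0\preceq N\preceq M\preceq N+\varepsilon^2I$. Then*
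$$\big\|(M^{1/2}-\tau I)_+-(N^{1/2}-\tau I)_+\big\|\le\varepsilon .$$

*Proof.* We repeatedly use that the square root is operator monotone [3]. Put $X=M^{1/2}-\tau I$, $Y=N^{1/2}-\tau I$ and $K=(N+\varepsilon^2I)^{1/2}$. Then
$$N^{1/2}\preceq M^{1/2}\preceq K\preceq N^{1/2}+\varepsilon I,$$
so $Y\preceq X\preceq Y+\varepsilon I$. From $X^2=M-2\tau M^{1/2}+\tau^2I$ we also obtain
$$X^2\preceq Y^2+\varepsilon^2I,\qquad X^2+\varepsilon^2I\succeq(K-\tau I)^2 .$$
The first inequality gives $|X|\preceq(Y^2+\varepsilon^2I)^{1/2}\preceq|Y|+\varepsilon I$. The second gives
$$|X|+\varepsilon I\succeq(X^2+\varepsilon^2I)^{1/2}\succeq|K-\tau I|\succeq|Y|-\varepsilon I,$$
where the last step compares two functions of $N$. Hence $-2\varepsilon I\preceq(X+|X|)-(Y+|Y|)\preceq2\varepsilon I$. □

**Theorem 2 (SVT is non-expansive along projections).** *For every $A$, $\tau\ge0$ and orthogonal projector $P$,*
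$$\|\mathbb S_\tau(A)-\mathbb S_\tau(PA)\|\le\|A-PA\| .$$

*Proof.* The case $\tau=0$ is an equality, so let $\tau>0$. Put $B=PA$, $R=A-B$ and $\varepsilon=\|R\|$. Then $A^\top A=B^\top B+R^\top R$. Define
$$J_A=\tau I+\big((A^\top A)^{1/2}-\tau I\big)_+,$$
and define $J_B$ likewise. Lemma 1 gives $\|J_A-J_B\|\le\varepsilon$. Also $\|BJ_B^{-1}\|\le1$.

We have $\mathbb S_\tau(A)=A(I-\tau J_A^{-1})$, and the same for $B$. With $W=\tau J_A^{-1}$, this gives
$$\Delta_\tau=R(I-W)+BJ_B^{-1}(J_A-J_B)W .$$
The two terms have orthogonal ranges, and $0\preceq W\preceq I$. Thus, for every $x$,
$$\|\Delta_\tau x\|^2\le\varepsilon^2\big(\|(I-W)x\|^2+\|Wx\|^2\big)\le\varepsilon^2\|x\|^2 .\qquad\square$$

Replacing $A$ by $sA$ with $s\to\infty$ shows that the constant is optimal for every $\tau$. The next result lets us raise the threshold at a known cost.

**Proposition 1 (Raising the threshold).** *If $0\le\tau\le\rho$, then $\|\Delta_\tau\|\le\rho-\tau+\|\Delta_\rho\|$.*

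*Proof.* Assume $\rho>0$. Let $G=AA^\top$ and $\hat G=PGP$. Put $g_\tau(x)=(1-\tau/\sqrt x)_+$ for $x>0$, and $g_\tau(0)=0$. Since $g_\tau(\hat G)P=g_\tau(\hat G)$, we have $\Delta_\tau=(g_\tau(G)-g_\tau(\hat G))A$.

Let $c=1-\tau/\rho$ and $g=\min(g_\tau,c)$. Then $g_\tau=g+(1-c)g_\rho$. With $D=g(G)-g(\hat G)$, it follows that
$$\Delta_\tau=D\big(A-\mathbb S_\rho(A)\big)+D\,\mathbb S_\rho(A)+(1-c)\Delta_\rho .$$
Both $g(G)$ and $g(\hat G)$ lie between $0$ and $cI$, so $\|D\|\le c$. The first term therefore has norm at most $c\rho=\rho-\tau$.

Because $g=c$ on $[\rho^2,\infty)$, we have $g(G)\mathbb S_\rho(A)=c\,\mathbb S_\rho(A)$ and $g(\hat G)\mathbb S_\rho(PA)=c\,\mathbb S_\rho(PA)$. So the second term equals $(cI-g(\hat G))\Delta_\rho$, and its norm is at most $c\|\Delta_\rho\|$. Adding the three bounds completes the proof. □

### 3.2 Error Bound without a Singular Value Gap

We begin with a symmetric problem. Let $H=\operatorname{diag}(\Lambda,-Z)$, where $\Lambda\succ0$ and $Z\succeq0$ are diagonal. Let $\Pi$ be the orthogonal projector onto a subspace $\mathcal V$ that contains the columns of $\binom IF$, and put $T=\Pi H\Pi$. For $\delta>0$, define
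$$t=\big\|(I+Z/\delta)^{1/2}F\,(I+\Lambda/\delta)^2\big\| .\tag{2}$$
In particular, $\|F\|\le t$ and $\|Z^{1/2}F\|\le t\sqrt\delta$.

Suppose $Y=\binom{Y_1}{Y_2}$ has orthonormal columns that are Ritz vectors of $H$ in $\mathcal V$, with diagonal matrix of Ritz values $\Theta$. This means that $\Pi Y=Y$ and $\Pi(HY-Y\Theta)=0$. Testing the residual $HY-Y\Theta$ against $\binom IF$, and against $Y-\binom IFY_1$, gives
$$\Lambda Y_1-Y_1\Theta=F^\top(ZY_2+Y_2\Theta),\tag{3}$$
$$(Y_2-FY_1)^\top(ZY_2+Y_2\Theta)=0.\tag{4}$$
From now on, $Y$ collects all Ritz vectors with positive Ritz value, so that $T_+=Y\Theta Y^\top$.

The key step bounds the leakage of these vectors into the non-positive eigenspace. Creating a gap by moving the point at which the spectrum is split is a familiar device [10], [12]. We use a separate split for each dyadic group of Ritz values.

**Lemma 2.** $\|Y_2\Theta\|\le3.4\,t\delta$.

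*Proof.* Fix $s>0$ and put $u=s/(2\delta)$. Let $Y^{(s)}$ consist of the columns of $Y$ with Ritz value in $(s,2s]$. We claim that
$$\|Y_2^{(s)}\|^2\le\Big(2+\frac1{2u}\Big)\frac{t^2}{(1+u)^4}.\tag{5}$$

Assume the group is not empty. Write $H-\frac s2I=\operatorname{diag}(\Lambda',-Z')$, moving the coordinates with $\Lambda_{ii}\le s/2$ into the second block. Let $F'$ consist of the columns of $F$ with $\Lambda_{ii}>s/2$, padded by zero rows at the moved coordinates. Then $\mathcal V$ contains the columns of $\binom I{F'}$, and Eq. (2) gives
$$\|F'\|^2\le\frac{t^2}{(1+u)^4},\qquad\|Z'^{1/2}F'\|^2\le\frac{(\delta+s/2)\,t^2}{(1+u)^4}.\tag{6}$$

Partition $Y^{(s)}=\binom{Y_1'}{Y_2'}$ accordingly. The shifted Ritz values $\Theta'$ lie in $(s/2,3s/2]$. Let $\gamma=\|Y_2'\|\ge\|Y_2^{(s)}\|$, and choose a unit vector $v$ with $Y_2'^\top Y_2'v=\gamma^2v$. Put $f=F'Y_1'v$ and $\nu=v^\top\Theta'v\ge s/2$. The quadratic form at $v$ of Eq. (4), written for the shifted problem, gives
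$$\gamma^2\nu=f^\top Y_2'\Theta'v+f^\top Z'Y_2'v-\|Z'^{1/2}Y_2'v\|^2\le\gamma\|f\|\,\|\Theta'v\|+\tfrac14\|Z'^{1/2}f\|^2 .$$
Since $(\Theta'-\frac s2I)(\frac{3s}2I-\Theta')\succeq0$, we have the Kantorovich inequality
$$\|\Theta'v\|^2\le2s\nu-\tfrac34s^2\le\tfrac43\nu^2 .$$
Dividing the previous bound by $\nu$, we get
$$\gamma^2\le\tfrac2{\sqrt3}\gamma\|f\|+\tfrac1{2s}\|Z'^{1/2}f\|^2\le\tfrac12\gamma^2+\tfrac23\|f\|^2+\tfrac1{2s}\|Z'^{1/2}f\|^2 .$$
Thus $\gamma^2\le\frac43\|f\|^2+\frac1s\|Z'^{1/2}f\|^2$, and Eq. (6) yields Eq. (5).

Now take $u_j=2^{j+\omega}$ and $s_j=2\delta u_j$, for $j\in\mathbb Z$ and $\omega\in[0,1]$. The corresponding groups partition the columns of $Y$, so
$$\|Y_2\Theta\|^2\le\sum_j(2s_j)^2\|Y_2^{(s_j)}\|^2\le16t^2\delta^2\sum_j\frac{2u_j^2+u_j/2}{(1+u_j)^4}.$$
The left side does not depend on $\omega$. Integrating over $\omega$ gives
$$\|Y_2\Theta\|^2\le\frac{16t^2\delta^2}{\ln2}\int_0^\infty\frac{2u+1/2}{(1+u)^4}\,du=\frac{8\,t^2\delta^2}{\ln2}\le(3.4\,t\delta)^2 .\qquad\square$$

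**Lemma 3.** *If $t\le1/2$, then $-4.5\,t\delta\,I\preceq H_+-T_+\preceq7.5\,t\delta\,I$.*

*Proof.* Let $E=H_+-T_+$ and $L=\|Y_2\Theta\|$, and let $v=\binom{v_1}{v_2}$ be a unit vector.

For the upper bound, put $x=\binom{v_1}{Fv_1}\in\mathcal V$ and $r=v-x=\binom0{v_2-Fv_1}$. Then
$$x^\top T_+x\ge x^\top Tx=x^\top Hx\ge v^\top H_+v-t^2\delta .$$
Since the first block of $r$ vanishes,
$$2|r^\top T_+x|\le2L\|r\|\|x\|\le L(\|r\|^2+\|x\|^2)\le L(1+t+2t^2).$$
Together with $r^\top T_+r\ge0$ and Lemma 2, this gives $v^\top Ev\le t^2\delta+2L\le7.5\,t\delta$.

For the lower bound, write $v=Ya+z$ with $Y^\top z=0$. Then $z^\top Ez=z^\top H_+z\ge0$. From $\Theta=Y^\top HY$ we get $Y^\top EY=Y_2^\top ZY_2$. By Eq. (3),
$$z^\top EYa=(Fz_1)^\top ZY_2a+(Fz_1-z_2)^\top Y_2\Theta a .$$
Complete the square in $Z^{1/2}Y_2a$, and use $2\|z\|\|a\|\le1$. This gives
$$v^\top Ev\ge-\|Z^{1/2}Fz_1\|^2-2\sqrt{1+t^2}\,L\|z\|\|a\|\ge-t^2\delta-\sqrt{1+t^2}\,L\ge-4.5\,t\delta .\qquad\square$$

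We now return to SVT.

**Theorem 3 (Deterministic error bound of the approximate SVT).** *Let $\rho\ge\tau$ and $\rho,\delta>0$. Let $\Sigma_1$ and $U_1$ hold the singular values of $A$ that exceed $\rho$ and their left singular vectors. Let $\Sigma_2$ and $U_2$ hold the remaining ones. If the range of $P$ contains the columns of $U_1+U_2F$, then*
$$\|\Delta_\tau\|\le\rho-\tau+15\,t\delta,\qquad t=\Big\|\Big(I+\frac{\rho I-\Sigma_2}\delta\Big)^{1/2}F\Big(I+\frac{\Sigma_1-\rho I}\delta\Big)^2\Big\| .$$
*An empty matrix has norm zero.*

*Proof.* By Proposition 1, it suffices to show $\|\Delta_\rho\|\le15t\delta$. If $\Sigma_1$ is empty, then $\Delta_\rho=0$.

Suppose first that $t\le1/2$. Consider
$$H=\begin{pmatrix}-\rho I&A\\A^\top&-\rho I\end{pmatrix},\qquad\Pi=\begin{pmatrix}P&0\\0&I\end{pmatrix}.$$
The vectors $2^{-1/2}\binom{u_j}{v_j}$ are eigenvectors of $H$ with eigenvalues $\sigma_j-\rho$, and all other eigenvalues are negative. Let $V_1,V_2$ be the right singular vectors matching $U_1,U_2$. The range of $\Pi$ contains the columns of $\binom{U_1}{V_1}+\binom{U_2}{V_2}F$. In an eigenbasis of $H$, we are therefore in the setting of Eq. (2), with $F$ padded by zero rows and with the same $t$.

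The upper right block of $H_+$ is $\frac12\mathbb S_\rho(A)$. Let $\hat H$ be $H$ with $A$ replaced by $PA$. Then $\hat H=\Pi H\Pi-\rho(I-\Pi)$, so $(\Pi H\Pi)_+=\hat H_+$. Its upper right block is $\frac12\mathbb S_\rho(PA)$. Lemma 3 gives
$$\|H_+-\hat H_+-1.5\,t\delta I\|\le6t\delta .$$
Taking the upper right block, we obtain
$$\|\Delta_\rho\|\le12\,t\delta\qquad\text{if }t\le1/2.\tag{7}$$

Suppose now that $t>1/2$. Put $q=2\sqrt t>1$, $\delta'=q\delta$ and $\rho'=\rho+(q-1)\delta$. The hypothesis holds at level $\rho'$ if we keep the columns of $F$ with $\sigma_i>\rho'$ and add zero rows. For $\sigma_j\le\rho$ and $\sigma_i>\rho'$,
$$1+\frac{\rho'-\sigma_j}{\delta'}\le2\Big(1+\frac{\rho-\sigma_j}\delta\Big),\qquad1+\frac{\sigma_i-\rho'}{\delta'}=\frac1q\Big(1+\frac{\sigma_i-\rho}\delta\Big).$$
The new parameter thus satisfies $t'\le\sqrt2\,t/q^2=\sqrt2/4$. By Proposition 1 and Eq. (7),
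$$\|\Delta_\rho\|\le(q-1)\delta+3\sqrt2\,q\delta\le10.5\sqrt t\,\delta\le15\,t\delta .\qquad\square$$

### 3.3 Average Error Bound with the Power Scheme

For an odd polynomial $\phi$, write $\phi(A)=\sum_j\phi(\sigma_j)u_jv_j^\top$. The matrix $F$ in the next proof is the standard one from [7, Theorem 9.1].

**Lemma 4.** *Fix $\rho\ge\bar\sigma$ and $\rho,\delta>0$. Let $\phi$ be an odd polynomial with no zero in $(\rho,\infty)$. If the range of $P$ contains that of $\phi(A)\Omega$, then*
$$\mathbb E\|\Delta_\tau\|\le\rho-\tau+15\,\delta\,\mathcal N(b)\,\sup_{x>\rho}\frac{(1+(x-\rho)/\delta)^2}{|\phi(x)|},$$
*where $b_j=(1+(\rho-\sigma_j)/\delta)^{1/2}\phi(\sigma_j)$ for $j>k$.*

*Proof.* Let $\Omega_1$ and $\Omega_2$ have rows $v_j^\top\Omega$ for $j\le k$ and $j>k$, respectively. They are independent standard Gaussian matrices. Let $r\le k$ be the size of $\Sigma_1$, and let $J$ consist of the first $r$ columns of $I_k$. Almost surely,
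$$\phi(A)\,\Omega\,\Omega_1^\dagger J\,\phi(\Sigma_1)^{-1}=U_1+U_2F .$$
Here the rows of $F$ with $r<j\le k$ vanish, and the others form $\operatorname{diag}(\phi(\sigma_j))_{j>k}\,\Omega_2\Omega_1^\dagger J\,\phi(\Sigma_1)^{-1}$. So the parameter $t$ of Theorem 3 is at most $\|\operatorname{diag}(b)\Omega_2\Omega_1^\dagger\|$ times the supremum in the statement. Apply Theorem 1(ii). □

We can now state our main result.

**Theorem 4 (Average spectral error bound of FRSVT).** *For every $\eta\ge0$, Algorithm 1 satisfies $\mathbb E\|\Delta_\tau\|\le\beta$. If $\eta\ge1$, then for every positive $\rho\ge\bar\sigma$ it also satisfies*
$$\mathbb E\|\Delta_\tau\|\le\rho-\tau+\frac{30\rho}d\left[\sqrt{\frac k{p-1}}\;w\Big(\frac{\sigma_{k+1}}\rho\Big)+\frac{e\sqrt{k+p}}p\Big(\sum_{j>k}w\Big(\frac{\sigma_j}\rho\Big)^2\Big)^{1/2}\right],\tag{8}$$
*where $d=2\eta+1$ and $w(x)=x^d\sqrt{1+\frac d2(1-x)}$.*

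*Proof.* The first claim follows from Theorems 1(i) and 2. For the second, apply Lemma 4 with $\phi(x)=(x/\rho)^d$ and $\delta=2\rho/d$. Since $d/2\ge1$, Bernoulli's inequality gives $(x/\rho)^{d/2}\ge1+(x-\rho)/\delta$. So the supremum is at most 1. Moreover $b_j=w(\sigma_j/\rho)$. The logarithmic derivative of $w$ on $(0,1]$ is at least $d/x-d/4>0$. Hence $w$ is increasing there, and $\|b\|_\infty=b_{k+1}$. □

**Corollary 1 (Closed-form bounds).** *For $\eta\ge1$,*
$$\mathbb E\|\Delta_\tau\|\le\big(\bar\sigma^d+75\sqrt d\,\mathcal T\big)^{1/d}-\tau,\tag{9}$$
$$\mathbb E\|\Delta_\tau\|\le\bar\sigma\,\big(164\sqrt\mu\,\kappa\big)^{1/d}-\tau .\tag{10}$$
*If in addition $\sigma_{k+1}\le\tau$ and $\tau>0$, then*
$$\mathbb E\|\Delta_\tau\|\le\frac{30\,\kappa\tau}d\Big(\frac{\sigma_{k+1}}\tau\Big)^d\sqrt{1+\frac d2\Big(1-\frac{\sigma_{k+1}}\tau\Big)} .\tag{11}$$

*Proof.* If $\bar\sigma=0$, then $\beta=0$ and the error vanishes. So assume $\bar\sigma>0$. Eq. (11) follows from Eq. (8) with $\rho=\tau$.

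For Eq. (9), put $X=30\sqrt{1+d/2}\;\mathcal T$, $\rho^d=\max(\bar\sigma^d,X)$ and $u=X/\rho^d\le1$. The bound in Eq. (8) is at most $\rho(1+u/d)-\tau$, and
$$\rho^d(1+u/d)^d\le\rho^de^u\le\rho^d+(e-1)X\le\bar\sigma^d+eX .$$
Since $d\ge3$, we have $eX\le30e\sqrt{5d/6}\;\mathcal T\le75\sqrt d\,\mathcal T$.

For Eq. (10), put $y=\ln(60\sqrt\mu\,\kappa)$ and $\rho=\bar\sigma e^{y/d}$. Then
$$1+\tfrac d2(1-e^{-y/d})\le1+\tfrac12\min(y,d)\le1+\tfrac12\big(\mu+\ln(60\sqrt\mu)\big)\le4\mu .$$
The bracket in Eq. (8) is therefore at most $\kappa\,w(e^{-y/d})\le2\sqrt\mu\,\kappa e^{-y}=1/30$. The bound becomes $\rho(1+1/d)-\tau\le\rho e^{1/d}-\tau$, and $60e<164$. □

These bounds have the following properties.

- The right side of Eq. (10) equals $(\sigma_{k+1}-\tau)_++O(\bar\sigma\ln\kappa/d)$ for $d\ge\ln\kappa$. The first term is the error of the best rank-$k$ approximation of $\mathbb S_\tau(A)$.
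- The geometric rate in Eq. (11) is $\sigma_{k+1}/\tau$. It holds even if $\sigma_k=\sigma_{k+1}$, and even if singular values cluster on both sides of $\tau$.
- If $\sigma_{k+1}\le\tau$, then $\Delta_\tau$ has rank at most $2k$. The bounds then hold in the Frobenius norm with an extra factor $\sqrt{2k}$.

### 3.4 Bound Comparison with Oh *et al.*

Since $\beta\ge\sigma_{k+1}$, the first bound in Theorem 4 never exceeds Eq. (1) with $C=2$. Moreover, $\tau\mapsto(\tau^d+X)^{1/d}-\tau$ is non-increasing for $X\ge0$. So the right side of Eq. (9) is at most $(75\sqrt d)^{1/d}\beta-\min(\sigma_{k+1},\tau)$. Hence Eq. (1) holds with
$$C=\min\{2,(75\sqrt d)^{1/d}\},$$
which tends to 1.

The gain is more than a constant factor. Let $0<\sigma_{k+1}\le\tau$. For any fixed $C>1$, the right side of Eq. (1) stays above $(C-1)\sigma_{k+1}$, whereas Eqs. (9)–(11) tend to zero. For $\sigma_{k+1}<\tau$, the ratio of Eq. (1) to Eq. (11) grows exponentially in $\eta$.

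### 3.5 Acceleration by a Block Krylov Subspace

Lemma 4 allows any filter. We use a Chebyshev polynomial of the second kind, as in the Lanczos analysis of Kuczyński and Woźniakowski [10].

**Corollary 2 (Block Krylov SVT).** *Let $P$ project onto the range of $[A\Omega,(AA^\top)A\Omega,\dots,(AA^\top)^\eta A\Omega]$. If $\eta\ge\ln\kappa+3$, then*
$$\mathbb E\|\Delta_\tau\|\le(\sigma_{k+1}-\tau)_++0.6\,\bar\sigma\Big(\frac{\ln\kappa+4}{\eta+1}\Big)^2 .$$

*Proof.* If $\bar\sigma=0$, then $PA=A$ almost surely. Otherwise scale so that $\bar\sigma=1$. Put $y=2\ln\kappa+8\ge10$ and $a=y/(d+1)\le1$, so that $d\ge9$. Take $\rho=\cosh a$ and $\delta=\rho-1\in[a^2/2,\,0.55a^2]$. Let $\phi$ be the odd polynomial of degree $d$ with $\phi(\cos\theta)=\sin((d+1)\theta)/\sin\theta$.

On $[0,1]$ we have $|\phi(x)|\le d+1$ and $(1-x)\phi(x)^2\le1$. So in Lemma 4,
$$b_j^2\le2(d+1)^2+1/\delta\le2.02\,(d+1)^2 .$$
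At $x=\cosh z$ with $z\ge a$, the function under the supremum equals
$$\frac{4\sinh^4(z/2)\,\sinh z}{\delta^2\sinh((d+1)z)} .$$
Since $1\le\coth s\le1+1/s$, its logarithmic derivative is at most $5/z+2-d\le(5-d)/2<0$. The supremum is therefore $1/\phi(\rho)=\sinh a/\sinh y\le2.37\,ae^{-y}$.

The product of $\mathcal N(b)$ and the supremum is at most
$$3.4\,\kappa ye^{-y}=3.4\,e^{-8}(2\ln\kappa+8)/\kappa\le0.005 .$$
Lemma 4 now gives $\mathbb E\|\Delta_\tau\|\le1-\tau+1.075\,\delta\le1-\tau+0.6a^2$. □

## 4 WORST-CASE RESULTS

In this section we return to Algorithm 1 and test the upper bounds on matrices with two levels of singular values. We use two standard facts about a Wishart matrix $W$ of order $r$, with $\nu$ degrees of freedom and identity covariance [11, Sec. 3.2]. For a fixed unit vector $x$ and $\nu\ge r$, we have $1/(x^\top W^{-1}x)\sim\chi^2_{\nu-r+1}$. For $\nu>r+1$, we have $\mathbb EW^{-1}=I/(\nu-r-1)$.

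**Proposition 2 (Lower bound).** *Let $h\ge3l$, $\sigma>0$ and $\rho\ge\max(\sigma,\tau)$. If $\sigma_1=\dots=\sigma_k=\rho$ and $\sigma_{k+1}=\dots=\sigma_h=\sigma$, then*
$$\mathbb E\|\Delta_\tau\|\ge\frac{\rho-\tau}{\sqrt{1+144\,(\rho/\sigma)^{2d}/\kappa^2}} .$$

*Proof.* In the basis $U=[u_1,\dots,u_h]$, the range of $P$ is that of $\binom{\rho^d\Omega_1}{\sigma^d\Omega_2}$. Let $\omega^\top$ be the first row of $\Omega_1$, and let $G$ hold its other rows. Put
$$b=(GG^\top)^{-1}G\omega,\qquad z_1=\frac1{\sqrt{1+\|b\|^2}}\binom1{-b}.$$
Given $G$, the vectors $\omega-G^\top b$ and $b$ are independent, with $\|\omega-G^\top b\|^2\sim\chi^2_{p+1}$ and $b\sim N(0,(GG^\top)^{-1})$. By the first Wishart fact, $\|b\|^2$ is distributed as a ratio $\chi^2_{k-1}/\chi^2_{p+2}$ of independent variables. So $(1+\|b\|^2)^{-1}$ has a beta distribution with mean $(p+2)/(l+1)$, and
$$\mathbb E\|\Omega_1^\top z_1\|^2=\frac{(p+1)(p+2)}{l+1}.$$

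Put $z_2=-(\rho/\sigma)^d\,\Omega_2(\Omega_2^\top\Omega_2)^{-1}\Omega_1^\top z_1$ and $z=U\binom{z_1}{z_2}$. Then $Pz=0$, so $z^\top\Delta_\tau=z^\top\mathbb S_\tau(A)$. Hence
$$\|\Delta_\tau\|\ge(\rho-\tau)(1+\|z_2\|^2)^{-1/2}.$$
By the second Wishart fact,
$$(\sigma/\rho)^{2d}\,\mathbb E\|z_2\|^2=\frac{(p+1)(p+2)}{(l+1)(h-k-l-1)}\le\frac{9p^2}{lh}\le\frac{144}{\kappa^2}.$$
The last step uses $k/(p-1)\le2l/p\le lh/p^2$, which gives $\kappa\le(1+e)\sqrt{lh}/p$. Jensen's inequality for the convex function $x\mapsto(1+x)^{-1/2}$ completes the proof. □

**Theorem 5 (Worst-case average error of FRSVT).** *Let $\eta\ge1$, $h\ge3l$, $\sigma>0$ and $0\le\tau\le\sigma$. Define*
$$R=\sup\{\mathbb E\|\Delta_\tau\|:A\in\mathbb R^{m\times n},\ \sigma_{k+1}(A)\le\sigma\},\qquad R_0=\sigma\kappa^{1/d}-\tau .$$
*Then*
$$\frac{R_0}{13}\le R\le32\,R_0,\qquad\Big|\frac R{R_0}-1\Big|\le\frac{6\ln(164\sqrt\mu)}\mu .$$

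*Proof.* For real $\xi$, let $R_\xi=\sigma(\kappa e^\xi)^{1/d}-\tau$. Since $\tau\le\sigma$ and $1-e^{-x}\ge\frac12\min(x,1)$ for $x\ge0$,
$$R_0\ge\sigma\kappa^{1/d}(1-\kappa^{-1/d})\ge\sigma\kappa^{1/d}\frac\mu{2d}.$$
Consequently,
$$|R_\xi/R_0-1|\le\frac{2d}\mu\,|e^{\xi/d}-1| .\tag{12}$$

For the upper bounds, Eq. (10) gives $R\le R_\xi$ with $\xi=\ln(164\sqrt\mu)$. As $\mu\le d$ and $d\ge3$, we have $\xi/d\le1.9$, and so $e^{\xi/d}-1\le3\xi/d$. Eq. (12) yields $R/R_0\le1+6\xi/\mu\le32$.

For the lower bounds, Proposition 2 with $\rho=\sigma\kappa^{1/d}$ gives $R\ge R_0/\sqrt{145}\ge R_0/13$. Next let $\zeta=\ln(12\sqrt\mu)$. We claim that
$$R/R_0\ge1-(2\zeta+\tfrac12)/\mu .$$
This is trivial if $2\zeta\ge\mu$. Otherwise $\rho=\sigma(\kappa e^{-\zeta})^{1/d}\ge\sigma$, and Proposition 2 with Eq. (12) gives
$$\frac R{R_0}\ge\frac{R_{-\zeta}}{R_0\sqrt{1+1/\mu}}\ge\Big(1-\frac{2\zeta}\mu\Big)\Big(1-\frac1{2\mu}\Big).$$
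This proves the claim, and $2\zeta+\frac12\le6\xi$ finishes the proof. □

Take $\sigma=\tau$, so that the class consists of all matrices whose exact SVT has rank at most $k$. By Theorem 5, the least number of power iterations that guarantees an average error of at most $\varepsilon\tau$ on this class is
$$\eta=(1+o(1))\,\frac{\ln\kappa}{2\varepsilon}\qquad(\varepsilon\to0,\ \kappa\to\infty).$$

Proposition 2 also covers $\sigma<\tau$. If $\kappa(\sigma/\tau)^d\le1$, the choice $\rho=\tau(1+1/d)$ gives
$$\mathbb E\|\Delta_\tau\|\ge\frac{\kappa\tau}{33\,d}\Big(\frac\sigma\tau\Big)^d .$$
In this range, Eq. (11) is therefore optimal up to a constant and its square-root factor.

## 5 DISCUSSIONS

We have shown that the spectral error of FRSVT never exceeds the projection residual, and that power iteration drives its bound to $(\sigma_{k+1}-\tau)_+$ without any singular value gap. The gap-free rate is optimal for Algorithm 1, including its leading constant.

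Several questions remain. We have not optimized the numerical constants, so for small $\eta$ the bound $\beta$ may be better than Eq. (8). The upper and lower bounds in the geometric regime still differ by the square-root factor in Eq. (11). Finally, Theorem 3 applies to the warm starts used in range propagation [13], but a full analysis would have to track the matrix $F$ along the iterations of the host algorithm.
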